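\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{A Circular Limit Shape and a Discontinuous Transition for Planar Sensor Network Localization by Implicit Convex Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
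We determine the shape of the region in which the convex feasibility model of cooperative localization recovers the true sensor positions.
The sensors form a Poisson process of intensity $N$ in the unit square, the anchors form a fixed finite set, and all distances up to $R$ are measured exactly and imposed as upper bounds.
We prove that, as $N\to\infty$ with $NR^3$ of order one, the boundary of the recovered region becomes circular away from the anchors, with radius $\gamma NR^3$ for a universal constant $\gamma$.
When $NR^3$ exceeds a constant depending on the (non-collinear) anchors, the limit shape is their convex hull with one circular segment removed from each side.
For three anchors, the recovered set is, throughout this range of radii, either empty or close to that shape, so recovery begins with a jump: in an equilateral triangle, with high probability, more than $37\%$ of the sensors in the triangle are recovered as soon as one of them is.
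The main tool is a concentration inequality for a cell problem, obtained by combining convex shears with Kirszbraun's extension theorem.
The constant $\gamma$ is defined by a limit and is not computed.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{implicit convex feasibility problem} asks for a point that belongs to several convex sets which themselves depend on that point \cite{CGLS}. Its original instance is cooperative localization \cite{GTSC}. A network consists of a set $X$ of \emph{sensors} and a set $A$ of \emph{anchors} in $Q=[0,1]^2$. Two nodes $p,q\in V:=X\cup A$ are \emph{linked} if $\|p-q\|\le R$. The positions of the anchors and the lengths of the links are known, and each sensor is required to lie in a disk around each of its neighbours:
\begin{equation}\label{SNL}\tag{SNL}
\begin{array}{l}
\text{Find }(x_p)_{p\in V}\in Q^V\text{ such that }x_a=a\text{ for all }a\in A\text{ and}\\[1mm]
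\|x_p-x_q\|\le\|p-q\|\text{ for all linked }p,q.
\end{array}
\end{equation}
The solution set $\varTheta$ is convex and contains the true configuration. We call a node $p$ \emph{localized} if $x_p=p$ for every $x\in\varTheta$. This paper describes the set of localized sensors in a large random network.

\subsection{Previous work and motivation}

Convex position constraints were proposed by Doherty, Pister and El Ghaoui \cite{DPE}. Problem \eqref{SNL} is the noiseless form of the second-order cone relaxation of Tseng \cite{Tseng} and of the disk relaxation of Soares, Xavier and Gomes \cite{SXG}. Dey, Gibali and Reich \cite{DGR} recently developed gradient methods for implicit feasibility problems and applied them to this model. Their simultaneous algorithm converges to a point of $\varTheta$ and leaves every point of $\varTheta$ fixed. The localized sensors are therefore exactly those that it recovers from every starting point. They observe that the remaining error is governed by the size of $\varTheta$. This raises the question of what a solution of the feasibility problem actually determines.

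Two deterministic facts are classical. A localized sensor lies in the convex hull of its localized neighbours \cite{Tseng}, and a positive equilibrium stress certifies localization \cite{Con}. For random networks, the \emph{semidefinite} relaxation, which uses the distances as equalities, is exact for radii of order $\sqrt{\log N/N}$ \cite{JM,STZY}. Those results do not apply to \eqref{SNL}, whose links behave like cables. Loss of tension in randomly diluted lattices of cables was studied in \cite{CRV}.

The closest limit theorem known to us is that of Calder and Smart for convex hull peeling \cite{CS}. We borrow its general plan, a parabolically rescaled cell problem together with a martingale estimate; the martingale method goes back to Kesten's work on first-passage percolation \cite{Kes}. The new difficulty is that localization is collective. It is decided by a system of linear inequalities involving the whole network, and nothing obviously prevents one added sensor from localizing a macroscopic region.

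\subsection{Main contributions}

Let $X$ be a Poisson process of intensity $N$ in $Q$, let $A$ be a fixed finite non-collinear subset of the interior of $Q$, and let $t:=NR^3$ range over a compact subset of $(0,\infty)$. The first three statements hold with probability tending to one, simultaneously for all such $R$.

\begin{enumerate}
\item The localized sensors fill a region whose boundary, away from the anchors, has asymptotically constant curvature $1/(\gamma t)$. The constant $\gamma\in(0,\infty)$ depends neither on $A$ nor on $t$ (Theorem~\ref{thm:curv}).

\item For $t\ge t_0(A)$, this region is close to the convex hull of $A$ with a circular segment of radius $\gamma t$ removed from each side (Theorem~\ref{thm:shape}(a)).

\item For three anchors and every $t$, either no sensor is localized or the region is close to such a shape. Hence the localized proportion jumps from zero to at least an explicit positive number, which is $4-2\pi/\sqrt3\approx0.372$ for an equilateral triangle (Theorem~\ref{thm:shape}(b),(c) and Example~\ref{ex:equi}).

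\item We prove a replacement principle (Lemma~\ref{lem:replace}). After a convex shear, any sufficiently dense set of points in a strip does the work of an \emph{arbitrary} set of points in that strip. Since shears preserve the Poisson law, this yields concentration in spite of the collective nature of the problem.
\end{enumerate}

\subsection{The organization of this paper}

Section~\ref{sec:prelim} contains the quoted results and two deterministic lemmas. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We regard $X$ as the restriction to $Q$ of a Poisson process in the plane. An event holds \emph{with high probability} if its probability tends to one, and \emph{with overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$. Expected numbers of tuples of Poisson points are computed by the Mecke formula \cite{LP}. The letters $c,C$ denote positive constants.

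\begin{theorem}[Kirszbraun \cite{Kir}]\label{thm:kir}
Every nonexpansive map from a subset of $\R^2$ into $\R^2$ has a nonexpansive extension to $\R^2$.
\end{theorem}

\begin{theorem}[{Lipschitz percolation \cite[Theorem 1 and Lemma 3]{DDGHS}}]\label{thm:lip}
Let the sites of $\Z\times\Z_{\ge0}$ be closed independently, each with probability at most $q\le1/100$. Then there is a random $1$-Lipschitz function $j:\Z\to\Z_{\ge0}$ such that almost surely no site $(i,j(i))$ is closed, and $\mathbb{P}(j(i)>0)\le8q$ for each $i$.
\end{theorem}

\begin{lemma}[Burkholder \cite{Bur}]\label{lem:bur}
For $k\ge2$ and martingale differences $\xi_1,\dots,\xi_n$, we have $\|\sum_j\xi_j\|_{L^k}\le C_k\sqrt n\,\max_j\|\xi_j\|_{L^k}$.
\end{lemma}

\begin{definition}
Given points in the plane and links between them, a \emph{flex} assigns a vector $u_p$ to each point $p$ in such a way that, for every link $pq$,
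\begin{equation}\label{eq:flex}
u_p=u_q\quad\text{or}\quad\ip{u_p-u_q}{p-q}<0.
\end{equation}
\end{definition}

Positive combinations of flexes are flexes. Flexes are also affinely invariant: if the points are moved by an invertible map $p\mapsto Mp+b$ and the links are kept, then $M^{-T}u$ is a flex of the new network.

Let $U\supseteq A$ be the set of localized nodes. The last assertion of the next lemma is due to Tseng \cite{Tseng}.

\begin{lemma}\label{lem:flex}
\begin{itemize}
\item[(a)] Every flex of $V$ that vanishes on $A$ vanishes on $U$, and some flex $u^*$ vanishes exactly on $U$.
\item[(b)] Every flex of the subnetwork induced on $U$ that vanishes on $A$ is zero. In particular, every localized sensor lies in the convex hull of its localized neighbours.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x_p=p+\varepsilon u_p$ with $\varepsilon>0$, the constraint of a link reads
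\[
2\ip{u_p-u_q}{p-q}+\varepsilon\|u_p-u_q\|^2\le0.
\]
Thus each $x\in\varTheta$ gives a flex vanishing on $A$. Conversely, each such flex gives a point of $\varTheta$ for small $\varepsilon$, because almost surely no sensor lies on $\partial Q$. For $u^*$, choose one flex moving each node outside $U$ and take a generic positive combination.

(b) Extend the given flex $v$ by zero outside $U$. The field $u^*$ satisfies the strict inequality in \eqref{eq:flex} on every link between $U$ and $V\setminus U$. Hence $v+Cu^*$ is a flex of $V$ for large $C$, and it vanishes on $U$ by (a). If a localized sensor were strictly separated from its localized neighbours by a line, then moving it alone towards that line would give a nonzero $v$.
\end{proof}

Let $\Gamma$ be the union of $U$ and all the segments joining linked nodes of $U$. We view $\Gamma$ as a plane graph by adding vertices at the crossings.

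\begin{lemma}\label{lem:faces}
Every extreme point of the convex hull of a component of $\Gamma$ is an anchor. If an open convex set $B$ contains no anchor, then every component of $B\setminus\Gamma$ is convex.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flex}(b), each $v\in\Gamma\setminus A$ is a convex combination of other points of $\Gamma$ arbitrarily close to $v$. Hence $v$ is not a local lexicographic maximum of $\Gamma$ in any coordinate system. This proves the first assertion.

Suppose that $[x,y]\cup[y,z]\subset B\setminus\Gamma$ and that $\Gamma$ meets the triangle $xyz$. Order points by their signed height above the line $xz$, towards $y$, and then by their position along that line. The largest point of $\Gamma$ in the triangle is a local maximum of $\Gamma$, which is impossible. So $[x,z]\subset B\setminus\Gamma$, and every polygonal path in $B\setminus\Gamma$ can be straightened.
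\end{proof}

\section{The shape of the localized region}\label{sec:main}

Let $O$ be the unbounded component of $\R^2\setminus\Gamma$. We call $\Omega:=\R^2\setminus O$ the \emph{localized region}; it contains all the localized sensors. The boundary of the face $O$ is traced by closed polygonal walks, which we orient with $O$ on the left. A \emph{boundary arc} is a piece of such a walk, and its \emph{turning} is the total change of its direction angle. Throughout this section $t=NR^3$, and $0<t_1<t_2<\infty$ are fixed but arbitrary.

\begin{theorem}\label{thm:curv}
There is a universal constant $\gamma\in(0,\infty)$ with the following property. For every $\eta>0$, with high probability, the following assertions hold for all $R$ with $t\in[t_1,t_2]$.
\begin{itemize}
\item[(a)] Every sensor in $\Omega$ at distance at least $500R$ from $\partial\Omega$ is localized.
\item[(b)] If a boundary arc of length $s$ and turning $\alpha$ stays at distance at least $\eta$ from $A$, then
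\[
\Big|\alpha-\frac{s}{\gamma t}\Big|\le\eta(1+s).
\]
\end{itemize}
\end{theorem}

Let $P:=\operatorname{conv}A$. By a \emph{side} of $P$ we mean a segment between consecutive anchors on $\partial P$. On the inner side of each side, erect the minor circular segment of radius $\rho$. We call $\rho$ \emph{admissible} if these circular segments exist, lie in $P$ and have disjoint interiors. In that case, $H_\rho$ denotes the closure of the rest of $P$. The admissible radii form an interval $[\rho_*,\infty)$, the sets $H_\rho$ increase with $\rho$, and $H_{\rho_*}$ has positive area.

We say that the localized set is \emph{$\eta$-close} to $H_\rho$ if every sensor at distance more than $\eta$ from $\partial H_\rho$ is localized exactly when it belongs to $H_\rho$.

\begin{theorem}\label{thm:shape}
There is a constant $t_0=t_0(A)$ such that, for every $\eta>0$, the following assertions hold with high probability.
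\begin{itemize}
\item[(a)] For all $R$ with $t_0\le t\le t_2$, the localized set is $\eta$-close to $H_{\gamma t}$.
\item[(b)] Suppose that there are three anchors. For all $R$ with $t\le t_2$, either no sensor is localized, or the localized set is $\eta$-close to $H_\rho$ for an admissible $\rho$ with $|\rho-\gamma t|\le\eta$.
\item[(c)] Suppose that there are three anchors, and let $R_*$ be the smallest radius at which a sensor is localized. Then $\rho_*/\gamma-\eta\le NR_*^3\le t_0$, and at least $(\operatorname{area}H_{\rho_*}-\eta)N$ sensors are localized at the radius $R_*$.
\end{itemize}
\end{theorem}

The proofs occupy the next four subsections.

\subsection{Preliminary estimates for the localized region}

We first construct certificates of localization. Let $\delta>0$, and let $[a,b]$ be a segment of length $\ell\ge5000\delta$ with a chosen side. Take coordinates in which $a=(0,0)$, $b=(\ell,0)$ and the chosen side is $y>0$. Put $m:=\lceil\ell/\delta\rceil$ and
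\[
d(x,y):=\min\{x,\ell-x\},\qquad w_\nu(x,y):=y^2+2\nu y-x(\ell-x).
\]
Thus $w_\nu$ is the power with respect to the circle through $a$ and $b$ with centre $(\ell/2,-\nu)$.

\begin{definition}
A \emph{$\delta$-chain} on $[a,b]$ consists of a number $\nu\ge100\ell$ and points $z_i=(x_i,y_i)$, $0\le i\le m$, with $z_0=a$, $z_m=b$ and $y_i>0$ for $0<i<m$, such that
\[
|x_i-i\ell/m|\le\delta/100,\qquad w_\nu(z_i)\ge0,\qquad|w_\nu(z_{i+1})-w_\nu(z_i)|\le\delta^2/100.
\]
\end{definition}

Since $d(z_i)\ge0.98\,\delta\min\{i,m-i\}$, the points of a chain satisfy
\begin{equation}\label{eq:band}
0\le w_\nu\le\delta d/90,\quad\text{and hence}\quad0\le y\le d/100.
\end{equation}

\begin{lemma}\label{lem:chain}
There are absolute constants $c,C$ such that, if $\lambda\delta^3\ge C\ell$, then a Poisson process of intensity $\lambda$ contains the inner points of a $\delta$-chain on $[a,b]$ with probability at least $1-e^{-c\lambda\delta^2}$.
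\end{lemma}

\begin{proof}
Fix $\nu\in[100\ell,110\ell]$. For $0<i<m$ and $0\le j<\min\{i,m-i\}$, declare the site $(i,j)$ closed if there is no Poisson point with
\[
|x-i\ell/m|\le\delta/100,\qquad y>0,\qquad j\le200\,w_\nu/\delta^2<j+1.
\]
No other site is closed. These sets are disjoint and have area at least $c\delta^3/\ell$, so Theorem~\ref{thm:lip} applies with $q=e^{-c\lambda\delta^3/\ell}$. With probability at least $1-16q\ge1-\sqrt q$, its function satisfies $j(1)=j(m-1)=0$. Then $j(i)<\min\{i,m-i\}$ for $0<i<m$, and we obtain a chain.

Now take $\nu=100\ell+10\delta n$ for $0\le n<m$. In the region \eqref{eq:band} we have $y(y+2\nu)\ge\ell d/2$, so $y\ge d/450$. Increasing $\nu$ by $10\delta$ therefore increases $w_\nu$ by more than $\delta d/90$ when $d>0$. Hence the $m$ regions \eqref{eq:band} meet only at $a$ and $b$, and the $m$ trials are independent. They all fail with probability at most $q^{m/2}$.
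\end{proof}

The next proof uses the classical correspondence between power diagrams and positive stresses; see \cite{Aur}.

\begin{lemma}\label{lem:cert}
Let $\ell\ge50r$ and $\delta=r/100$. Let $\Pi$ be a simple polygon whose sides have lengths in $[\ell,3\ell]$. Assume that adjacent sides make an angle of at least $\pi/3$ and that nonadjacent sides are at distance at least $\ell/2$. Let $W\subset\Pi$ be a finite set that contains an inward $\delta$-chain on each side and meets every disk of radius $\delta$ contained in $\Pi$. Link the points of $W$ at distance at most $r$.

Then every flex of $W$ that vanishes at the vertices of $\Pi$ vanishes on the chains and at all points of $W$ at distance at least $\ell/20$ from $\partial\Pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} For a side $e$, use the coordinates of its chain. Let $c_e$ be the centre of its circle and let $D_e:=\{y\ge0,\ w_\nu\le0\}$. Both $D_e$ and the chain lie in the triangle $T_e:=\{0\le y\le d/100\}$. Each point of the circular arc of $D_e$ is within $0.6\delta$ of a chain point, and each point of $D_e$ is within $0.6\delta+d/200$ of one.

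Let $\xi\in T_e$ and $\xi'\in T_{e'}$ with $e\ne e'$, and let $d,d'\le1.5\ell$ be the corresponding values of $d$. The assumptions on $\Pi$ give
\begin{equation}\label{eq:sep}
\|\xi-\xi'\|\ge\min\big\{0.84\max\{d,d'\},\,0.47\ell\big\}\ge0.3\max\{d,d'\}.
\end{equation}
In particular, the triangles $T_e$ lie in $\Pi$.

Let $S$ consist of the chain points and of the \emph{bulk points}, namely the points of $W$ at distance at least $2\delta$ from $D:=\bigcup_eD_e$. Give each chain point $z$ the weight $w(z):=w_\nu(z)$ of its chain. By the definition of a chain, \eqref{eq:band} and \eqref{eq:sep}, the function $w$ is $\delta/10$-Lipschitz. Extend it to $S$ with the same constant.

Call $p\in S$ \emph{active} at $\xi$ if it minimizes $\|p-\xi\|^2-w(p)$ over $S$. Then, for each $q\in S$,
\[
\|p-\xi\|^2-\|q-\xi\|^2\le\frac{\delta}{10}\big(\|p-\xi\|+\|q-\xi\|\big),
\]
and therefore
\begin{equation}\label{eq:active}
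\|p-\xi\|\le\|q-\xi\|+\delta/10.
\end{equation}
The same holds with any subset of $S$ in place of $S$.

\emph{Step 2: points that are active together are linked.} If $\xi\in\Pi\setminus D$, then there is a bulk point within $\delta$ of $\xi$, or a circular arc within $3\delta$. By \eqref{eq:active}, all the active points are within $4\delta$ of $\xi$.

Now let $\xi\in D_e$. The active points are within $0.7\delta+d/200$ of $\xi$. By \eqref{eq:sep}, this excludes the inner points of the other chains, since they have $d'\ge0.98\delta$. It also excludes the vertices not on $e$. Let $p$ be a bulk point. The segment $[\xi,p]$ contains a point $\xi'$ of the arc of $D_e$ or of another side of $\Pi$, and $\|p-\xi\|\ge\|\xi-\xi'\|+2\delta$. In the first case there is a chain point within $\|\xi-\xi'\|+0.6\delta$ of $\xi$. In the second case $\|\xi-\xi'\|\ge0.3d$. In neither case is $p$ active. So only points of the chain on $e$ are active on $D_e$.

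For points $z$ of this chain, minimizing $\|z-\xi\|^2-w(z)$ amounts to maximizing $\ip{z}{\xi-c_e}$. The minimizers thus depend only on the ray from $c_e$ through $\xi$. Applying \eqref{eq:active} where this ray meets the circular arc shows that they are within $1.4\delta$ of each other. It also shows that, on the ray through an endpoint of $e$, that endpoint is the only minimizer.

\emph{Step 3: the divergence theorem.} Let $u$ be the flex. For almost every $\xi\in\Pi$, put $\mathbf u(\xi):=u_p$, where $p$ is active at $\xi$. On each triangle $\operatorname{conv}(e\cup\{c_e\})$ define a field in the same way, using only the chain on $e$. By Step 2, this field agrees with $\mathbf u$ on $e$ and vanishes on the other two sides.

Apply the divergence theorem to $\Pi$ and to each of these triangles separately, and add the results. The boundary terms cancel, and we obtain
\[
\sum\operatorname{length}(I_{pq})\,\frac{\ip{u_p-u_q}{p-q}}{\|p-q\|}=0,
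\]
where the sum is over all the interfaces $I_{pq}$ between the cells of two points $p,q$. Each such pair is linked, so \eqref{eq:flex} forces $u_p=u_q$. Hence $\mathbf u$ is constant on $\Pi$. By \eqref{eq:active}, each chain point, including each vertex, is the only active point near itself. Therefore $\mathbf u=0$, and $u$ vanishes on the chains.

Finally, suppose that $z\in W$ is at distance at least $\ell/20$ from $\partial\Pi$ and that $u_z\ne0$. Take a generic $\xi$ within $\delta$ of $z-\frac r2u_z/\|u_z\|$. Then $\xi\in\Pi\setminus D$. The point $p$ active at $\xi$ is linked to $z$ and satisfies $u_p=0$ and $\ip{u_z}{z-p}>0$, contrary to \eqref{eq:flex}.
\end{proof}

Put $D_0:=R\log^2N$. The \emph{core} of a triangle is the set where all three barycentric coordinates are at least $1/6$.

\begin{proposition}\label{prop:rough}
There is an absolute constant $K_1$ such that, for each $R$ with $t\in[t_1,t_2]$, the following hold with overwhelming probability, uniformly in $R$.
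\begin{itemize}
\item[(E1)] Every convex subset of $Q$ of area at least $N^{-1}\log^2N$ contains a sensor.
\item[(E2)] Let $T$ be a triangle with vertices in $U$, diameter $D\ge D_0$ and smallest altitude at least $K_1D^2/t$. Then all the sensors in its core are localized, and any two of its vertices are joined by a path in $\Gamma$ through the interior of $T$.
\item[(E3)] Every sensor in $\Omega$ at distance at least $500R$ from $\partial\Omega$ is localized.
\item[(E4)] Every convex polygonal arc of length $s\ge D_0$ that is covered by links between sensors has turning at least $\min\{1/10,\ s/(4500t)\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(E1) Such a set contains a triangle of area at least $(10N)^{-1}\log^2N$ with vertices in $N^{-2}\Z^2$. There are only polynomially many of these triangles.

(E2) Pull $T$ back affinely to the equilateral triangle of side $1$. The intensity becomes $\lambda\ge K_1(D/R)^3$, and points at distance at most $r:=R/(2D)$ correspond to linked nodes. With $\delta=r/100$ we have $\lambda\delta^3\ge cK_1$ and $\lambda\delta^2\ge cK_1\log^2N$. For large $K_1$, Lemma~\ref{lem:chain} provides the three chains except with probability $3e^{-c\log^2N}$. By the Mecke formula, they exist with overwhelming probability for all triples of nodes satisfying the two size conditions. The disks of radius $\delta$ are occupied by (E1). Lemmas~\ref{lem:cert} and~\ref{lem:flex}(a) now give the assertion.

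(E3) Put $\ell=50R$. By Lemma~\ref{lem:chain} and the Mecke formula, we may assume that each pair of nodes at a distance in $[\ell,3\ell]$ carries an $(R/100)$-chain on each side. Let $Z$ be a maximal $\ell$-separated set of localized nodes within $R$ of $\partial\Omega$, and let $z$ be a sensor as in (E3). Some boundary walk winds around $z$, and each of its points is within $\ell+R$ of $Z$. Hence there is a closed polygonal walk with vertices in $Z$, steps at most $3\ell$ and nonzero winding number around $z$.

Order the pairs in $Z$ by length, breaking ties arbitrarily. Whenever a step $ab$ admits $p\in Z$ such that $ap$ and $pb$ both precede $ab$, replace it by these two steps. The winding number is unchanged, since $z$ is more than $9\ell$ from $Z$. The process ends with a walk in the relative neighbourhood graph \cite{Tou}.

Two distinct edges of this walk with a common end make an angle of at least $\pi/3$, since otherwise the later one could be replaced. No third point of $Z$ sees an edge at an angle of $\pi/2$ or more. Hence edges do not cross and, as $Z$ is $\ell$-separated, each edge is at distance at least $\ell/2$ from the other points of $Z$. The walk therefore contains a simple cycle around $z$ to which Lemma~\ref{lem:cert} applies with $r=R$.

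(E4) Suppose that the turning is $\alpha\le1/10$, and put $m=\lfloor s/(4R)\rfloor-2$. Mark $m+2$ generic points on the arc at intervals $4R$, with direction angles $\vartheta_0\le\dots\le\vartheta_{m+1}$. Each lies on a link tangent to the arc; let $z_i$ be the forward end of that link.

In the frame of direction $\vartheta_i$, the vector $z_{i+1}-z_i$ has first coordinate at least $2.9R$, second coordinate in $[0,5R(\vartheta_{i+1}-\vartheta_i)]$ and length at most $6R$. Its direction thus exceeds $\vartheta_i$ by at most $2(\vartheta_{i+1}-\vartheta_i)$. So $z_0,\dots,z_{m+1}$ is a path of distinct sensors with total absolute turning at most $3\alpha$.

The expected number of paths of $m+2$ sensors with steps at most $6R$ and total absolute turning at most $\beta$ is at most
\[
N^2(18NR^2)^m\frac{(2\beta)^m}{m!}.
\]
For $\beta=m/(300NR^2)$ this is at most $N^2e^{-m}$. Summing over $m\ge\frac15\log^2N$, we find that $3\alpha>m/(300NR^2)$ with overwhelming probability. Since $m\ge s/(5R)$, the assertion follows.
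\end{proof}

\subsection{A cell problem and its concentration}

Put $K_2:=75K_1$ and $K_3:=30K_2$. For a large integer $L$ and a level $h\in\R$, let
\[
B_h:=(-L,L)\times(h-K_3L^2,h],\qquad\Sigma_h:=\big([-L-1,L+1]\times(-\infty,h]\big)\setminus B_h.
\]
Thus $\Sigma_h$ consists of two walls and a floor. Let $\omega\subset\R^2$ be locally finite. In the cell problem, two points are linked when their \emph{abscissae} differ by at most $1$.

A \emph{cell flex at level $h$} is a flex of $(\omega\cap B_h)\cup\Sigma_h$ that vanishes on $\Sigma_h$. We write $u_p=(a_p,b_p)$. The link from $p$ to the floor point below it shows that
\begin{equation}\label{eq:down}
b_p<0\quad\text{whenever}\quad u_p\ne0.
\end{equation}
A point of $\omega\cap B_h$ is \emph{fixed} if all the cell flexes vanish at it. Let $Y_j(h)$ be the largest ordinate of a fixed point in the column $[j,j+1)\times\R$, or $h-K_3L^2$ if there is none, and put
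\[
Y(h)=Y(\omega,h):=\frac1{2L}\sum_{j=-L}^{L-1}Y_j(h)\in[h-K_3L^2,h].
\]
A cell flex restricts to a cell flex at every lower level. Hence $Y$ is nondecreasing in $h$.

Put $\theta:=\log^2L$. Call a column \emph{dense} if $\omega$ meets every parallelogram in it that lies in $|y|\le L^3$, projects onto an interval $[n/8,(n+1)/8)$ with $n\in\Z$, and has vertical sides of length $\theta/64$. For a Poisson process of intensity $1$, a union bound over parallelograms with integer ordinates shows that a column is dense except with probability $O(L^{-k})$, for every $k$.

Let $I$ be a half-open interval with integer endpoints and length at most $k$ that meets $[-L,L]$, and let $J$ be its closed $1$-neighbourhood. Let $\psi$ be the convex $C^1$ function that vanishes to the left of $J$, has $\psi''=2\theta$ on $J$ and is affine to the right of $J$. Define the shear
\[
S_I(x,y):=(x,y+\psi(x)).
\]
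On $[-L-1,L+1]$ we have $0\le\psi\le\Delta:=C_k\theta L$.

\begin{lemma}[Replacement]\label{lem:replace}
Let $0\le h\le L^2$. Suppose that $\omega'$ agrees with $S_I\omega$ outside $I\times\R$ and that the columns of $\omega'$ over $J$ are dense. Then, for $L$ large in terms of $k$,
\[
Y(\omega,h)\le Y(\omega',h+\Delta)+kK_3L.
\]
No assumption is made on the points of $\omega$ over $I$.
\end{lemma}

\begin{proof}
Write $S=S_I$, and let $u'$ be a cell flex of $\omega'$ at level $h+\Delta$. We construct from it a cell flex of $\omega$ at level $h$.

\emph{Step 1: pulling back.} For each $p$ such that $u'_{Sp}=(a',b')$ is defined, put
\[
u_p=(a_p,b_p):=(a'+b'\psi'(x_p),\,b').
\]
This defines $u$ on $\Sigma_h$, where it vanishes because $S\Sigma_h\subset\Sigma_{h+\Delta}$. It also defines $u$ on $S^{-1}\omega'\cap B_h$, which includes the points of $\omega\cap B_h$ not over $I$. Let $D_\psi(s,s'):=\psi(s)-\psi(s')-\psi'(s')(s-s')\ge0$ be the Bregman distance of $\psi$. A direct computation gives
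\begin{equation}\label{eq:breg}
\ip{u_p-u_q}{p-q}=\ip{u'_{Sp}-u'_{Sq}}{Sp-Sq}+b_pD_\psi(x_q,x_p)+b_qD_\psi(x_p,x_q).
\end{equation}
For linked $p,q$, all three terms on the right are nonpositive, by \eqref{eq:down}. Suppose that $u_p\ne u_q$. Either $u'_{Sp}\ne u'_{Sq}$ and the first term is negative, or $b_p=b_q<0$ and $\psi'(x_p)\ne\psi'(x_q)$, so that the other two have a negative sum. Hence $u$ satisfies \eqref{eq:flex} on links. For linked points over $J$, moreover,
\begin{equation}\label{eq:slack}
\ip{u_p-u_q}{p-q}\le\theta(b_p+b_q)(x_p-x_q)^2.
\end{equation}

\emph{Step 2: distant pairs.} Let $Z$ consist of the points of $\Sigma_h$ over $J$ and the points of $\omega\cap B_h$ over $J\setminus I$. We claim that \emph{every} pair $p,q\in Z$ satisfies \eqref{eq:flex}. Assume that $x_q-x_p>1$. By \eqref{eq:down}, lowering a point of $\Sigma_h$ cannot increase the inner product. So we may assume that both ordinates lie in $[h-K_3L^2,h]$.

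Divide $[x_p,x_q]$ into $n$ equal parts of length between $1/2$ and $3/4$. On an interval of length $1/8$ in $J$, the function $\psi$ exceeds its tangent at the midpoint by at most $\theta/256$. By density, there are therefore points $p=z_0,z_1,\dots,z_n=q$ with the following properties: the inner ones belong to $S^{-1}\omega'$, consecutive abscissae differ by $d_i\in[1/4,1]$, and $z_i$ lies below the segment $[p,q]$ by an amount $e_i\in[0,\theta/32]$.

Let $\mu$ be the slope of $[p,q]$, and write $u_{z_i}=(a_i,b_i)$. Dividing \eqref{eq:slack} by $d_i$, we get
\[
(a_{i+1}-a_i)+\mu(b_{i+1}-b_i)\le\theta(b_i+b_{i+1})d_i+\frac{|b_{i+1}-b_i|\,|e_{i+1}-e_i|}{d_i}\le\frac\theta8(b_i+b_{i+1}).
\]
Summation gives
\[
\frac{\ip{u_q-u_p}{q-p}}{x_q-x_p}\le\frac\theta8(b_p+b_q).
\]
By \eqref{eq:down}, this is negative unless $u_p=u_q=0$. The claim is proved.

\emph{Step 3: extension.} Only finitely many points $p\in Z$ have $u_p\ne0$. For each of them, $\ip{u_p}{p-q}$ attains its maximum over $q\in Z\cap\Sigma_h$, and this maximum is negative. Hence $p\mapsto p+\varepsilon u_p$ is nonexpansive on $Z$ for some $\varepsilon>0$. Let $f$ be the extension given by Theorem~\ref{thm:kir}.

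Discard the auxiliary points of $S^{-1}\omega'$ over $I$, and put $u_z:=(f(z)-z)/\varepsilon$ for the points $z\in\omega\cap B_h$ over $I$. These points are linked only to points over $J$, and nonexpansiveness implies \eqref{eq:flex}. We have thus obtained a cell flex of $\omega$ at level $h$.

\emph{Step 4: comparison.} Let $z$ be a fixed point of $\omega$ not over $I$. Then $u_z=0$, so $u'_{Sz}=0$. Since $u'$ was arbitrary, $Sz$ is fixed for $\omega'$ or belongs to the floor. As $\psi\ge0$, it follows that $Y_j(\omega,h)\le Y_j(\omega',h+\Delta)$ for all the columns outside $I$. The remaining columns contribute at most $kK_3L$ to the difference of the averages.
\end{proof}

\begin{proposition}\label{prop:conc}
Let $\omega$ be a Poisson process of intensity $1$. There are numbers $\kappa_L$ such that, for every $k$ and $h$,
\begin{equation}\label{eq:conc}
\Big|Y(h)-h+\frac{\kappa_L}3L^2\Big|\le L^{9/5}
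\end{equation}
with probability $1-O(L^{-k})$.
\end{proposition}

\begin{proof}
The law of $Y(h)-h$ does not depend on $h$. In the spirit of \cite{BKS}, we average over the level and put
\[
T:=L^{7/4},\qquad F:=\frac1T\int_0^TY(h)\,dh,\qquad\kappa_L:=-\frac{3\,\E F}{L^2}.
\]
Fix an integer $k\ge2$. Shifting the interval of integration by $\Delta$ changes $F$ by $O(\Delta L^2/T)$. Under the hypotheses of Lemma~\ref{lem:replace}, we therefore have
\begin{equation}\label{eq:Frep}
F(\omega)\le F(\omega')+\Lambda,\qquad\Lambda:=C_k'\theta L^{5/4}.
\end{equation}

Let $\F_j$ be generated by the points with abscissa less than $j$. For $I$ as above, with left endpoint $i$, let $F^I$ be the essential supremum of $F$ over the contents of the columns over $I$. Let $F_I$ be the essential infimum over the dense contents. Neither depends on these columns.

By \eqref{eq:Frep}, $F^I(\omega)\le F_I(S_I\omega)+\Lambda$ whenever the two columns of $S_I\omega$ next to $I$ are dense. The shear $S_I$ preserves area and is the identity to the left of $i-1$. Hence $S_I\omega$ and $\omega$ have the same conditional law given $\F_{i-1}$, and for large $L$
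\begin{equation}\label{eq:osc}
\E\big[F^I-F_I\,\big|\,\F_{i-1}\big]\le2\Lambda.
\end{equation}

We turn this first moment bound into a bound on all moments by using nested intervals. Let $\xi_j:=\E[F|\F_{j+1}]-\E[F|\F_j]$ for $-L\le j<L$. For $0\le n<k$, put
\[
I_n:=[j-n,j+1),\qquad G_n:=1+\E\big[F^{I_n}-F_{I_n}\,\big|\,\F_{j-n}\big].
\]
Suppose that the columns over $I_{k-1}$ are dense. Then both $\E[F|\F_{j+1}]$ and $\E[F|\F_j]$ lie between $\E[F_{I_n}|\F_{j-n}]-1$ and $\E[F^{I_n}|\F_{j-n}]$. Here the term $-1$ covers the conditional probability, given $\F_j$, that column $j$ is not dense. Thus $|\xi_j|\le G_n$ for each $n$, and
\[
|\xi_j|^k\le G_0G_1\cdots G_{k-1}.
\]
The variables $G_{n+1},\dots,G_{k-1}$ are $\F_{j-n-1}$-measurable, and $\E[G_n|\F_{j-n-1}]\le3\Lambda$ by \eqref{eq:osc}. Successive conditioning bounds the expectation of the product by $(3\Lambda)^k$. The event that one of the columns is not dense contributes $o(1)$, because $|\xi_j|=O(L^2)$.

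Hence $\|\xi_j\|_{L^k}\le4\Lambda$, and Lemma~\ref{lem:bur} gives $\|F-\E F\|_{L^k}=O(L^{7/4}\log^2L)$. Since $k$ is arbitrary, Markov's inequality shows that $|F-\E F|\le\frac12L^{9/5}$ except with probability smaller than any power of $1/L$. Finally, $Y(0)\le F\le Y(T)$, and $Y(T)-T$ has the law of $Y(0)$. These facts give both tails in \eqref{eq:conc}.
\end{proof}

We now place the cell problem in the network. A \emph{frame} consists of an origin $o\in Q\cap N^{-1}\Z^2$, a positive orthonormal basis $e_1,e_2$ whose angle belongs to $N^{-1}\Z\cap[0,2\pi)$, an integer $L\in[N^{1/20},N^{1/10}]$, and a number $R'\in\{R,(1-1/L)R\}$. Its coordinates $(x,y)$ describe the point
\[
o+R'x\,e_1+\frac{y}{NR'}\,e_2.
\]
In these coordinates areas are multiplied by $N$, so the Poisson process has intensity $1$. There are polynomially many frames. Proposition~\ref{prop:conc} therefore shows that the following holds with overwhelming probability.
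\begin{itemize}
\item[(E5)] In every frame, \eqref{eq:conc} holds at both levels $h=\pm L^{3/2}$.
\end{itemize}

\subsection{The curvature of the boundary}

The next proposition is deterministic. Its implied constants may depend on the given sequence and on $s_1,s_2$.

\begin{proposition}\label{prop:local}
Consider a sequence $N\to\infty$ of networks with $t\in[t_1,t_2]$ that satisfy (E1)--(E5). In each of them, choose a point of a boundary walk at distance at least $\eta$ from $A$. Let $\sigma_N$ be the walk parametrized by arc length from this point, and let $\vartheta_N$ be its right-continuous direction angle, with $\vartheta_N(0)\in[0,2\pi)$.

Along a subsequence, $\vartheta_N$ converges uniformly on $[-\eta/4,\eta/4]$ to a continuous, strictly increasing function. Moreover, there is a finite set $E$ such that, for each $[s_1,s_2]\subset(-\eta/4,\eta/4)\setminus E$,
\begin{equation}\label{eq:local}
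\vartheta_N(s_2)-\vartheta_N(s_1)=\frac{\kappa_L}{t}(s_2-s_1)+O(L^{-1/5})
\end{equation}
uniformly over the integers $L\in[N^{1/20},N^{1/10}]$.
\end{proposition}

\begin{proof}
\emph{Step 1: convex limits.} Let $B$ be the open disk of radius $\eta/2$ about $\sigma_N(0)$, and let $B'$ be the concentric open disk of radius $\eta/4$. Each component of $O\cap B$ that meets $B'$ is convex by Lemma~\ref{lem:faces}, and it reaches $\partial B$ because $O$ is connected and unbounded. Its boundary therefore contains an arc of length at least $\eta/4$ covered by links between sensors.

By (E4), such sets cannot converge to a segment, so their areas are bounded below and their number is bounded. Pass to a subsequence along which they all converge in the Hausdorff distance. Let $G_N$ be the one to the left of $\sigma_N$, and let $G$ be its limit. The arcs $\sigma_N$ converge on $(-\eta/2,\eta/2)$ to an arc $\sigma$ of $\partial G$, which contains no segment by (E4).

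The arc $\sigma$ has no corner. Indeed, at a corner there are inscribed triangles of arbitrarily small diameter $D$ with altitudes at least $cD$. Fix one with $cD>2K_1D^2/t_1$. Its vertices are limits of localized nodes. By (E1) and (E2), $G_N$ would then contain a localized sensor, which is impossible. Hence the monotone functions $\vartheta_N$ converge uniformly as asserted.

Each of the other limit sets meets $\sigma$ in at most one point, since its intersection with $G$ is a convex subset of $\partial G$. Let $E$ be the set of parameters of these points. For $[s_1,s_2]$ as in the statement, there is then $\varepsilon_0>0$ such that, for large $N$, the following holds.
\begin{equation}\label{eq:graph}
\begin{array}{l}
\text{Within distance $\varepsilon_0$ of $\sigma_N(s)$, $s\in[s_1,s_2]$, the set $\partial\Omega$ is a convex graph}\\
\text{over the tangent line, with $O$ above it and $\Omega$ below it.}
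\end{array}
\end{equation}

\emph{Step 2: an upper bound on the curvature.} Fix $|s|\le\eta/4$ and put $\alpha(D):=\vartheta_N(s+D)-\vartheta_N(s-D)$. We claim that
\begin{equation}\label{eq:upper}
\alpha(D)\le K_2D/t\quad\text{for }D_0\le D\le R^{1/3}.
\end{equation}
Suppose that this fails at $D=D'$. Double $D$ as long as $\alpha(2D)\ge4\alpha(D)$. Since $\alpha\le2\pi$, the process stops at some $D=O(\sqrt{D'})=o(1)$. There $\alpha:=\alpha(D)>K_2D/t$ and $\alpha(2D)<4\alpha$, and $\alpha=o(1)$ by Step 1.

The triangle with vertices $\sigma_N(s)$ and $\sigma_N(s\pm2D)$ has its interior in $G_N$, and its smallest altitude is at least $0.4D\alpha$. Replace each vertex by an end of a tangent link through it. This moves the vertex by $o(D)$ along the tangent at $s$ and by at most $4R\alpha=o(D\alpha)$ across it. The new triangle has vertices in $U$, diameter between $D$ and $5D$, and altitudes at least $D\alpha/3\ge K_1(5D)^2/t$. Its core lies inside the old triangle and contains a sensor by (E1). This sensor is localized by (E2), a contradiction.

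\emph{Step 3: sensors close to the boundary.} We claim that, within distance $\varepsilon_0/2$ of the points in \eqref{eq:graph}, every sensor $z\in\Omega$ at distance $d\ge R^2\log^5N$ from the graph is localized. For $d\ge D_0$ this is (E3).

Let $d<D_0$. Take Cartesian coordinates at the nearest point of the graph, so that $z=(0,-d)$. By \eqref{eq:upper}, tangent links provide localized nodes
\[
p_\pm=\big(\pm(1+o(1))D_0,\ O(D_0^2)\big),\qquad\text{where }D_0^2=o(d).
\]
Let $n$ be the least integer with $3^nd\ge2D_0$. By (E1), there are sensors $z_j=(o(D_0),-(1+o(1))3^jd)$ for $1\le j\le n$. Put $z_0=z$. The sensor $z_n$ is localized by (E3). Each triangle $p_-p_+z_{j+1}$ satisfies the size conditions of (E2), and its core contains $z_j$. Downward induction proves the claim.

\emph{Step 4: passing to a frame.} Fix $s\in[s_1,s_2]$ and put $\ell:=LR$. Let $\mathcal A(s)$ be the area between $\sigma_N([s-\ell,s+\ell])$ and its chord. For either value of $R'$, choose a frame whose origin and direction are within $O(1/N)$ of the midpoint and direction of this chord. In this frame the boundary is the graph of a convex function $g$. By \eqref{eq:upper} with $D=2\ell$, we have on $[-L-1,L+1]$
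\[
g(\pm L)=O(L),\qquad|g'|\le3K_2L,\qquad-3K_2L^2\le g\le O(L).
\]
Consequently,
\begin{equation}\label{eq:area}
N\mathcal A(s)=-\int_{-L}^Lg(x)\,dx+O(L^2).
\end{equation}
Put $\tau:=L^{3/2}$. In the plane of the network, the boxes $B_{\pm\tau}$ and all the neighbours of their points lie within $o(1)$ of $\sigma_N(s)$. There, no localized node lies above the graph, and by Step 3 every sensor of the boxes with $y\le g(x)-L$ is localized.

\emph{Step 5: localized sensors are fixed in the upper cell.} Take $R'=R$ and a cell flex at level $\tau$. Restrict it to $U\cap B_\tau$ and extend it by zero to $U$. A localized neighbour of a point of $U\cap B_\tau$ is linked to it in the sense of the cell. This neighbour lies on or below the graph, and hence in $B_\tau\cup\Sigma_\tau$. By affine invariance, we have a flex of the subnetwork on $U$ that vanishes on $A$. It is zero by Lemma~\ref{lem:flex}(b).

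Thus all the localized sensors in $B_\tau$ are fixed. By (E1) and Step 4, column $j$ contains one at height $g(j)-O(L)$. Therefore
\begin{equation}\label{eq:cmp1}
\int_{-L}^Lg\le2L\,Y(\tau)+O(L^2).
\end{equation}

\emph{Step 6: fixed points of the lower cell are localized.} Take $R'=(1-1/L)R$. Transform the flex $u^*$ of Lemma~\ref{lem:flex}(a) to the frame, restrict it to $B_{-\tau}$, and extend it by zero to $\Sigma_{-\tau}$. We check that the result $u$ is a cell flex.

Two sensors in the box that are linked in the cell are linked in the network, because
\[
\Big(1-\frac1L\Big)^2+\Big(\frac{K_3L^2}{NR'R}\Big)^2\le1
\]
for $L\le N^{1/10}$ and large $N$. It remains to consider a link from a sensor $p$ with $u_p\ne0$ to a point $q\in\Sigma_{-\tau}$. As $p$ is not localized, we have $g(x_p)-L<y_p\le-\tau$. Hence $y_p\ge-4K_2L^2$ and $|x_p|<L-1$, so $q$ lies in the floor: $y_q\le-30K_2L^2$.

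By (E1), there are sensors $q_\pm$ in the box with $\pm(x_{q_\pm}-x_p)\in[1/2,1]$ and ordinates in $[-6K_2L^2,-5K_2L^2]$. They are localized and linked to $p$, so $\ip{u_p}{p-q_\pm}<0$. The vector $q-p$ is steeper than both $q_\pm-p$, and is therefore a positive combination of them. Thus $\ip{u_p}{p-q}<0$, as required.

It follows that every fixed point at level $-\tau$ is localized and lies on or below the graph. Therefore
\begin{equation}\label{eq:cmp2}
2L\,Y(-\tau)\le\int_{-L}^Lg+O(L^2).
\end{equation}

\emph{Step 7: from area to turning.} Combining \eqref{eq:area}--\eqref{eq:cmp2} with (E5), we obtain
\[
\mathcal A(s)=\frac{2\ell^3}{3t}\big(\kappa_L+O(L^{-1/5})\big).
\]
On the other hand, by \eqref{eq:upper},
\[
\mathcal A(s)=\frac12\iint_{-\ell<v<v'<\ell}\sin\big(\vartheta_N(s+v')-\vartheta_N(s+v)\big)\,dv\,dv'
=\frac{1+O(\ell^2)}2\int_{-\ell}^{\ell}(\ell^2-v^2)\,d\vartheta_N(s+v).
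\]
Integrating the last expression over $s\in[s_1,s_2]$ and using \eqref{eq:upper} at the two ends, we get
\[
\frac{2\ell^3}3\big(\vartheta_N(s_2)-\vartheta_N(s_1)+O(\ell)\big).
\]
Since $\ell=o(L^{-1/5})$, this proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curv}]
\emph{Step 1: the constant.} We claim that, for all large $L$,
\begin{equation}\label{eq:cauchy}
|\kappa_L-\kappa_{L'}|\le L^{-1/6}\quad\text{whenever }L\le L'\le L^2.
\end{equation}
Suppose that this fails along a sequence, and put $N=L^{20}$. Take three anchors forming an equilateral triangle, and fix $t$ so large that this triangle satisfies the size conditions of (E2). For large $N$, choose a realization satisfying (E1)--(E5). The anchors are connected in $\Gamma$, so a boundary walk contains a point at a fixed positive distance from $A$. Applying \eqref{eq:local} to the same arc with $L$ and with $L'$, we get $\kappa_L-\kappa_{L'}=O(L^{-1/5})$ along a subsequence. This is a contradiction.

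Iterating \eqref{eq:cauchy} gives $|\kappa_L-\kappa_{L'}|\le\sum_{n\ge0}L^{-2^n/6}$ for all $L'\ge L$. Hence $\kappa_L$ converges to a finite limit $\kappa$. This limit is positive by \eqref{eq:local}, because the limiting direction angle is strictly increasing. Set
\[
\gamma:=1/\kappa.
\]
The cell problem involves neither $A$ nor $t$, so $\gamma$ is universal.

\emph{Step 2: all radii at once.} With high probability, (E1)--(E5) hold for all $R\in N^{-10}\Z$ with $t\in[t_1/2,2t_2]$. By a first moment bound, with high probability the distances of any two different pairs of nodes, each containing a sensor, differ by more than $N^{-10}$. In that case, every radius $R$ with $t\in[t_1,t_2]$ defines the same links as a grid radius within $N^{-10}$ of it.

It is therefore enough to treat the grid radii. For (a), note that the proof of (E3) works equally with $499R$ in place of $500R$.

\emph{Step 3: the curvature.} Consider a sequence as in Proposition~\ref{prop:local}, and pass to a subsequence along which $t$ converges to some $\bar t$. By \eqref{eq:local}, the limit of $\vartheta_N$ has derivative $1/(\gamma\bar t)$ outside a finite set. Being continuous, it is affine. Since the sequence was arbitrary, $\alpha-s/(\gamma t)\to0$ uniformly over the realizations satisfying (E1)--(E5) and over the boundary arcs of length $s\le\eta/4$ at distance at least $\eta$ from $A$. Subdividing longer arcs gives (b).
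\end{proof}

\subsection{The limit shape and the jump}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
\emph{Step 1: one convex cap on each side.} By Lemma~\ref{lem:faces}, $\Gamma\subset P$. For large $N$, almost surely $\Gamma$ meets $\partial P$ only at anchors. We first show that, in the nonempty cases of the theorem,
\begin{equation}\label{eq:caps}
O\cap\operatorname{int}P=\bigcup_eC_e,
\end{equation}
where $e$ runs over the sides of $P$, the sets $C_e$ are convex and disjoint, and $C_e$ is bounded by $e$ and a boundary arc joining the ends of $e$.

For (a), fix a side $e=[a,b]$ and an anchor $p_0$ off its line. Inductively, let $p_{n+1}$ be a sensor within $o(1)$ of the centroid of $abp_n$. For some $n=n(A)$, the triangles $T_e=abp_n$ are so thin that they stay at a fixed positive distance from the other anchors and have disjoint interiors. Choose $t_0$ so large that $\gamma t_0\ge\rho_*$ and that all these finitely many triangles satisfy the size conditions of (E2) for $t\ge t_0/2$.

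By induction, the points $p_n$ are localized, and $\Gamma$ contains a path from $a$ to $b$ inside each $T_e$. These paths form a closed curve, so $O\cap\operatorname{int}P$ lies in the interiors of the triangles $T_e$. Each of its components is convex by Lemma~\ref{lem:faces} and must reach a side of $P$. Exactly one component adjoins each side. This gives \eqref{eq:caps}.

For (b), suppose that a sensor is localized. By Lemma~\ref{lem:faces}, its component in $\Gamma$ contains all three anchors. Each component of $O\cap\operatorname{int}P$ is convex and adjoins a side. None adjoins two sides, since it would then separate one anchor from the others. Again we obtain \eqref{eq:caps}.

\emph{Step 2: the caps become circular segments.} Take any sequence of such networks for which Theorem~\ref{thm:curv} holds with an error tending to zero. Pass to a subsequence along which $t\to\bar t$ and the sets $C_e$ converge. Each limit arc is convex, joins the ends of $e$, and has curvature $1/(\gamma\bar t)$ away from the anchors.

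It passes through no other anchor. In (a), this follows from $C_e\subset T_e$. In (b), the limit of $C_e$ would otherwise be the whole triangle, whose sides are straight. Hence the limit arc is circular. It is a minor arc, since it lies in a triangle with base $e$.

The limiting circular segments lie in $P$ and have disjoint interiors, so $\gamma\bar t$ is admissible. By \eqref{eq:caps} and Theorem~\ref{thm:curv}(a), the localized set is eventually $\eta$-close to $H_{\gamma\bar t}$, for every $\eta>0$. Since $H_\rho$ depends continuously on $\rho$, this proves (a), and also (b) for $t\in[t_1,t_2]$.

\emph{Step 3: small radii and the jump.} Choose $t_1<\rho_*/\gamma$. For three anchors, Step 2 shows that with high probability no sensor is localized at $t=t_1$. The set $U$ increases with $R$, so the same holds for $t<t_1$. This completes (b).

The bounds on $NR_*^3$ follow from (a) and (b), applied with $t_2>t_0$. At $R=R_*$ the second alternative of (b) holds, and $H_\rho\supseteq H_{\rho_*}$. Thus, with high probability, all the sensors in any fixed compact subset of the interior of $H_{\rho_*}$ are localized. The law of large numbers gives (c).
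\end{proof}

\begin{example}\label{ex:equi}\rm
Let the anchors form an equilateral triangle of side $a$. A circular arc of radius $\rho$ meets its chord at the angle $\phi=\arcsin(a/(2\rho))$, and admissibility means $\phi\le\pi/6$. Thus $\rho_*=a$, and
\[
\operatorname{area}H_\rho=\frac{\sqrt3}4a^2-3\rho^2(\phi-\sin\phi\cos\phi).
\]
The set $H_{\rho_*}$ is the gap between three mutually tangent disks of radius $a$, of area $(\sqrt3-\pi/2)a^2$. With high probability, the link that localizes the first sensor therefore localizes a proportion of at least
\[
4-\frac{2\pi}{\sqrt3}-o(1)=0.372\ldots-o(1)
\]
of the sensors in the triangle.
\end{example}

\section{Conclusion}\label{sec:concl}

For planar Poisson networks with fixed anchors, exact distances and $NR^3$ of order one, the part of the network that is determined by \eqref{SNL} is bounded in the limit by circular arcs of radius $\gamma NR^3$. This is a property of the solution set, so it applies to every algorithm that converges to an unspecified feasible point. With three anchors, that part appears discontinuously.

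We have not computed $\gamma$. Nor have we located the jump exactly: Theorem~\ref{thm:shape}(c) places $NR_*^3$ between $\rho_*/\gamma-o(1)$ and $t_0$, and we do not know whether it converges. For more than three anchors and $t<t_0$, Theorem~\ref{thm:curv} gives the radius of the arcs but does not say which pairs of anchors they join. Higher dimensions and noisy measurements are not treated here.

\end{document}
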